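\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{url}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prob}{Problem}
\theoremstyle{definition}
\newtheorem{deff}{Definition}
\newtheorem{propp}{Proposition}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\Fp}{\mathbb{F}_p}

\title{Nearly Logarithmic Hardness for the Threshold Activation Problem on Directed Linear Threshold Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Threshold Activation Problem (TAP) asks for a smallest seed set whose expected activation is at least $T$. Greedy algorithms solve it within a logarithmic factor, and set cover shows that this factor is necessary under independent cascade. We show that it is nearly necessary under the Linear Threshold (LT) model, where the set cover reduction is unavailable. Unless NP has quasi-polynomial time algorithms, TAP on directed LT networks with $n$ nodes cannot be approximated within $(\ln n)^{1-\varepsilon}$, for any fixed $\varepsilon>0$. This holds for unweighted networks of maximum degree three, with $T$ any fixed fraction of $n$. It also holds in bicriteria form: if the algorithm may miss $T$ by a fraction $\alpha=n^{-\gamma}$ or $\alpha=\exp(-(\ln n)^\gamma)$, with $0<\gamma<1$ fixed, the factor $(\ln(1/\alpha))^{1-\varepsilon}$ remains hard, while greedy achieves $1+\ln(1/\alpha)$. The proof simulates correlated choices by independent ones, using the directed cycles of the network to check their consistency.
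\end{abstract}

\section{Introduction}\label{sect:intro}
A viral marketing campaign often starts from a target: it must reach $T$ users in expectation, and it should pay for as few initial adopters as possible. Kuhnle, Pan, Alim and Thai \cite{Kuhnle2017} call this the \emph{threshold activation problem} (TAP). They study it in the triggering model of Kempe et al.\ \cite{Kempe2003}, which contains the Independent Cascade (IC) and Linear Threshold (LT) models. Their guarantees, like those of Goyal et al.\ \cite{Goyal2013}, allow a small shortfall in activation and lose a logarithmic factor in the number of seeds.

Is the logarithm necessary? For IC it is, because edges of probability one encode set cover \cite{Feige1998,Goyal2013}. For LT this argument fails. An LT user listens to a single random in-neighbor, so it cannot be made to respond to whichever of several sets is chosen. Influence maximization under LT is known to be APX-hard \cite{ST2020,LiuTao2026}. For $T=n$, TAP contains directed feedback vertex set, which is Unique-Games-hard within every constant \cite{GHMRC2011,Svensson2013}. We know of no earlier lower bound for TAP under LT that grows at an explicit rate with $n$. In particular, these results leave room for an $O(\log\log n)$-approximation.

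A route to such a bound is suggested by \cite{Kuhnle2017}, which compares the triggering model with \emph{generalized reachability}, an arbitrary distribution over graphs. If users may correlate their choices, one in-neighbor per user is enough to encode set cover: draw an element at random, and let a path run through the sets that contain it. The converse direction of \cite[Prop.~1]{Kuhnle2017} replaces such a distribution by independent choices. That replacement changes the influence function (Section~\ref{sect:gr}), but it identifies the question that has to be answered: can independent users imitate correlated ones well enough to inherit their hardness?

We show that they can. Our contributions are as follows.
\begin{itemize}
\item We prove a simulation theorem (Theorem~\ref{thm:sim}). It turns a covering problem whose constraints are cycles of length at most $F$ in a graph with $M$ states into an LT instance of TAP with $M^{O(F)}$ nodes. The optimum is preserved up to a known scale and a factor $1+o(1)$.
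\item We deduce that TAP on directed LT networks has no $(\ln n)^{1-\varepsilon}$-approximation unless NP has quasi-polynomial time algorithms (Theorem~\ref{thm:main}). The hard networks are unweighted, have maximum degree three, and satisfy the cost-effectivity assumption of \cite{Kuhnle2017}. The proof does not use Unique Games.
\item Under the same complexity assumption, the dependence of the greedy ratio on the shortfall $\alpha$ is optimal up to an $\varepsilon$ in the exponent, for $\alpha=n^{-\gamma}$ and for $\alpha=\exp(-(\ln n)^\gamma)$.
\end{itemize}

Section~\ref{sect:models} introduces the models and the covering problem. Section~\ref{sect:TA} states and proves the results on TAP. Section~\ref{sect:rw} discusses related work.

\section{Models of influence}\label{sect:models}
A network is a directed graph $G=(V,E)$ with $n=|V|$. We write $\sigma(A)$ for the expected number of nodes activated by the seed set $A$, seeds included. The degree of a node is the sum of its in-degree and out-degree.

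\subsection{Triggering and generalized reachability}\label{sect:gr}
In generalized reachability, a graph on $V$ is drawn from a given distribution, and the nodes reachable from $A$ become active. The function $\sigma$ is then monotone and submodular. The triggering model is the case in which different nodes draw their sets of in-neighbors independently.

Independence is a real restriction. Draw the path $a\to b\to c$ with probability $1/2$, and the empty graph otherwise. Then $\sigma(\{a\})=2$. The triggering model with the same marginals, which is the one used for the converse in \cite[Prop.~1]{Kuhnle2017}, gives $7/4$. Sadeh et al.\ \cite{Sadeh2020} give a related example.

We use the LT model on unweighted graphs, in the live-edge form of \cite{Kempe2003}. Every node that has in-neighbors independently chooses one of them, uniformly at random, as its \emph{parent}. A node is active if and only if the sequence consisting of the node, its parent, the parent of its parent, and so on, contains a seed. In particular, a node is inactive if this sequence stays among non-seeds and runs into a cycle.

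\subsection{Route systems}
The following covering problem describes the correlations that we will simulate.

\begin{deff}[Route system]
A \emph{route system} consists of a directed graph $D$, whose vertices are called \emph{states}, and a map $\phi$ from states to a set $\mathcal S$ of \emph{sites}. A directed cycle of $D$ \emph{avoids} $C\subseteq\mathcal S$ if $\phi$ maps none of its states into $C$. The set $C$ is a \emph{transversal} if no directed cycle avoids it, and $\kappa$ denotes the least size of a transversal. The system has \emph{span} $F$ if every set that is not a transversal is avoided by a directed cycle of length at most $F$.
\end{deff}

For example, take a generalized reachability model given by a list of graphs of positive probability. For every graph and every node $v$, make a separate cycle with one state for each node that reaches $v$, and let that node be the site of the state. The transversals are exactly the seed sets with $\sigma(A)=n$.

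A route system can also describe very many constraints with few states. The next lemma uses this to represent the standard iterated composition of a hypergraph with itself. Let $\tau(\mathcal H)$ be the least size of a vertex cover of the hypergraph $\mathcal H$.

\begin{lemma}\label{lem:product}
Let $\mathcal H$ be an $f$-uniform hypergraph on $N$ vertices, and let $r\ge1$. In time polynomial in $(fN^f)^r$ one can build a route system with at most $(fN^f)^r$ states, $N^r$ sites, span $f^r$, and $\kappa=\tau(\mathcal H)^r$.
\end{lemma}
\begin{proof}
List the vertices of each edge $e$ as $e(0),\dots,e(f-1)$. A state is a sequence $(e_1,i_1,\dots,e_r,i_r)$ of edges $e_j$ and digits $0\le i_j<f$. Its site is $(e_1(i_1),\dots,e_r(i_r))$. Its \emph{counter} is the base-$f$ number $i_1\cdots i_r$, with $i_1$ most significant.

Every arc increases the counter by one modulo $f^r$. If the increase raises digit $j$ and resets the later digits, then $e_1,\dots,e_j$ are kept and the later edges are chosen freely. When the counter returns to zero, all edges are chosen freely.

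Call a path from counter $0$ to counter $f^r-1$ with $f^r$ states an \emph{$r$-round}. Every directed cycle contains an $r$-round, and one arc closes any $r$-round into a cycle. Hence the span is $f^r$, and $C$ is a transversal if and only if it contains a site of every $r$-round.

The site sets of $1$-rounds are the edges of $\mathcal H$, which settles $r=1$. For $r>1$, an $r$-round consists of an edge $e$ and an arbitrary $(r-1)$-round for each $v\in e$. Put $C_v=\{w:(v,w)\in C\}$. Then $C$ misses some $r$-round exactly when there is an edge $e$ such that every $C_v$ with $v\in e$ misses some $(r-1)$-round. So $C$ is a transversal if and only if the vertices $v$ for which $C_v$ is a transversal at level $r-1$ form a vertex cover. Each level therefore multiplies $\kappa$ by $\tau(\mathcal H)$.
\end{proof}

\section{Threshold Activation Problem}\label{sect:TA}
\begin{prob}[TAP]
Given a network, a model $\sigma$, and a threshold $0<T\le n$, find a smallest set $A$ with $\sigma(A)\ge T$. Its size is denoted by $\OPT$.
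\end{prob}

An instance satisfies the \emph{cost-effectivity assumption} (CEA) of \cite{Kuhnle2017} if, whenever $\sigma(A)<T$, adding some node to $A$ increases $\sigma$ by at least $1$.

\subsection{Approximation ratios}
With exact values of $\sigma$, the greedy algorithm reaches $(1-\alpha)T$ with at most $(1+\ln(1/\alpha))\OPT$ seeds \cite{Goyal2013}. If $T$ is at most a fixed fraction of $n$, it also meets $T$ itself within a logarithmic factor. We include the known argument (compare \cite{Zhang2014}) to fix the upper bound against which our result should be read.

\begin{propp}\label{prop:greedy}
Let $\theta<1$ be fixed and $T\le\theta n$. Given a polynomial-time sampler for a generalized reachability model, one can find in polynomial time, with high probability, a set $A$ with $\sigma(A)\ge T$ and $|A|\le\OPT\cdot\ln n+O(1)$.
\end{propp}
\begin{proof}
Let $k=\OPT$ and $\xi=(1-\theta)/(8n)$. Polynomially many fresh samples estimate each examined set within $\xi$, with high probability. Add nodes greedily until the estimate is at least $T+\xi$. The output is then feasible.

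By submodularity, a step changes the deficit $d=T-\sigma(A)$ to at most $(1-1/k)d+2\xi$. So $d\le2$ after $\lceil k\ln n\rceil$ steps. Before termination we have $\sigma(A)<T+2\xi$, and some node has marginal gain at least $(n-\sigma(A))/n$. Each step therefore gains at least $1-\theta-4\xi\ge(1-\theta)/2$, and $O(1)$ further steps suffice.
\end{proof}

Our main result is that LT networks allow little improvement.

\begin{theorem}\label{thm:main}
Fix rationals $\varepsilon,\gamma,\theta\in(0,1)$, and let $\alpha=n^{-\gamma}$ or $\alpha=\exp(-(\ln n)^\gamma)$. Consider LT instances of TAP on unweighted directed graphs of maximum degree three that have $T=\lfloor\theta n\rfloor$ and satisfy CEA. Suppose that a polynomial-time algorithm, on all such instances with $n$ large, returns a set $A$ with
\begin{enumerate}
\item $\sigma(A)\ge(1-\alpha)T$, and
\item $|A|\le(\ln(1/\alpha))^{1-\varepsilon}\cdot\OPT$.
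\end{enumerate}
Then $\mathrm{NP}\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$. If the algorithm is randomized and succeeds with probability $2/3$, the same holds with $\mathrm{BPTIME}$.
\end{theorem}

Taking $\alpha=n^{-\gamma}$ and halving $\varepsilon$ shows that a $(\ln n)^{1-\varepsilon}$-approximation for TAP has the same consequence. The theorem rests on the following simulation, proved in Section~\ref{sect:sim}.

\begin{theorem}[Simulation]\label{thm:sim}
Fix a rational $\theta\in(0,1)$, and let $M$ be sufficiently large in terms of $\theta$. Suppose we are given
\begin{itemize}
\item a route system with at most $M$ states, at most $M$ sites, and span $F$, where $2\le F\le M$;
\item a prime $p$ with $M^8\le p\le2M^8$, and an integer $Z\ge p^{11F}$.
\end{itemize}
Put $Q=p^{4F}$. In time polynomial in $Z$ one can build an unweighted directed LT network of maximum degree three with $Z\le n\le p^{16F}Z$ nodes such that, for $T=\lfloor\theta n\rfloor$:
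\begin{enumerate}
\item $\OPT\le\kappa Q+1$;
\item if $\sigma(A)\ge T-Z$, then $|A|\ge(1-1/M)\kappa Q$;
\item CEA holds.
\end{enumerate}
\end{theorem}

The only hardness result we need is the following.

\begin{theorem}[Dinur, Guruswami, Khot and Regev \cite{DGKR2005}]\label{thm:dgkr}
For every fixed $f\ge4$, given an $f$-uniform hypergraph $\mathcal H$ and a number $K\ge1$, it is NP-hard to distinguish $\tau(\mathcal H)\le K$ from $\tau(\mathcal H)\ge(f-2)K$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a constant $f\ge4$ with $f-2\ge f^{1-\varepsilon/3}$. Let $(\mathcal H,K)$ be an instance of Theorem~\ref{thm:dgkr} with $N$ vertices, $N$ large. Let $r$ be the least integer with
\[
F:=f^r\ge(\ln N)^{6/\varepsilon},
\]
and put $M=(fN^f)^r$. Then $F$ is polylogarithmic in $N$, and $\ln M=O(r\ln N)=O(F^{\varepsilon/3})$. Build the route system of Lemma~\ref{lem:product}, find a prime $p\in[M^8,2M^8]$, and put $X=16F\ln p=O(F^{1+\varepsilon/3})$.

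If $\alpha=n^{-\gamma}$, take $Z=p^{\lceil16/\gamma\rceil F}$. Otherwise take a power of two $Z$ with $X^{1/\gamma}\le\ln Z\le2X^{1/\gamma}$. In both cases $Z\ge p^{11F}$, so Theorem~\ref{thm:sim} applies. From $Z\le n\le e^XZ$ we obtain
\[
X\le\ln(1/\alpha)=O(X),\qquad \alpha T\le e^{-X}n\le Z .
\]
Also $\ln n$ is polylogarithmic in $N$. Building the network and running the algorithm on it thus takes quasi-polynomial time. Let $A$ be the output.

If $\tau(\mathcal H)\le K$, then $\OPT\le2K^rQ$. Since $(1+\varepsilon/3)(1-\varepsilon)\le1-2\varepsilon/3$,
\[
|A|=O\bigl(F^{1-2\varepsilon/3}\bigr)\cdot K^rQ .
\]
If $\tau(\mathcal H)\ge(f-2)K$, then $\sigma(A)\ge T-Z$ gives
\[
|A|\ge\tfrac12(f-2)^rK^rQ\ge\tfrac12F^{1-\varepsilon/3}K^rQ .
\]
For large $N$, the size of $A$ distinguishes the two cases.
\end{proof}

\subsection{Simulation by an LT network}\label{sect:sim}
Think of a sequence of parents as a walk that tries to follow a cycle of $D$. Seeds must be bought for sites, so many states have to share one node of the network. At such a node the walk forgets its state and can only guess it. Wrong guesses produce routes that a transversal need not meet.

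We make wrong guesses harmless. The walk carries a vector $x$. It adds a label of its state on entering a site, and subtracts a label of the guessed state on leaving. Almost every step leads to a root node, which can be seeded. To stay inactive, the walk must return to a node it has visited, so its labels must cancel. For a short walk, cancellation forces it to contain a true cycle of $D$. Long walks are too unlikely to matter.

The vector creates a second difficulty: a seed set can now treat different copies of a site differently. We prevent it from gaining by this by giving every state many well-spread labels.

\subsubsection{Labels}
Assume $M\ge512$. Let $\Gamma=\Fp^{4F}$, so that $|\Gamma|=Q$. Assign to the states $m$ disjoint intervals $I_m\subseteq\{1,\dots,p-1\}$ of length $\lfloor(p-1)/M\rfloor\ge p/(2M)$. For $t\in I_m$ write $m(t)=m$, and define the label
\[
g(t)=(t^2,t^3,\dots,t^{4F+1})\in\Gamma .
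\]

\begin{lemma}\label{lem:cancel}
Let $\ell\le2F$, and let $t_1,\dots,t_\ell,t'_1,\dots,t'_\ell$ be nonzero elements of $\Fp$. If $\sum_ig(t_i)=\sum_ig(t'_i)$, then the multisets $\{t_i\}$ and $\{t'_i\}$ are equal.
\end{lemma}
\begin{proof}
Let $c_t$ be the multiplicity of $t$ in the first multiset minus its multiplicity in the second. At most $4F$ of these numbers are nonzero, and $\sum_tc_tt^j=0$ in $\Fp$ for $j=2,\dots,4F+1$. This is a Vandermonde system with each column multiplied by $t^2\ne0$. Hence every $c_t$ is divisible by $p$. Since $|c_t|\le2F<p$, every $c_t$ is zero.
\end{proof}

\begin{lemma}\label{lem:spread}
Let $m$ be a state, and let $Y\subseteq\Gamma$ have $|Y|\ge Q/M$. Then fewer than $Q/F$ vectors $x\in\Gamma$ satisfy $x+g(t)\notin Y$ for all $t\in I_m$.
\end{lemma}
\begin{proof}
Write $\chi(u)=e^{2\pi iu/p}$. Weil's bound \cite{Weil1948} states that $|\sum_{t\in\Fp}\chi(P(t))|\le(d-1)\sqrt p$ for every polynomial $P$ over $\Fp$ of degree $d$, where $1\le d<p$.

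Expand the indicator of $I_m$ as $\sum_{c\in\Fp}a_c\chi(ct)$. We have $|a_0|\le1$, and summing a geometric series gives $|a_c|\le1/(2\min\{c,p-c\})$ for $0<c<p$. So $\sum_c|a_c|\le1+\ln p$. For a nonzero $w\in\Gamma$ and any $c$, the polynomial $w\cdot g(t)+ct$ has degree between $2$ and $4F+1$. Therefore
\[
\frac1{|I_m|}\Bigl|\sum_{t\in I_m}\chi(w\cdot g(t))\Bigr|
\le\beta:=\frac{8FM(1+\ln p)}{\sqrt p}.
\]

Let $y=|Y|/Q$, and let $h(x)$ be the fraction of $t\in I_m$ with $x+g(t)\in Y$. For uniform $x$, the mean of $h$ is $y$. By Parseval's identity and the last display, its variance is at most $\beta^2y$. Chebyshev's inequality gives $\Pr[h(x)=0]\le\beta^2/y\le\beta^2M$. Finally, $F\le M$ and $M^8\le p\le2M^8$ give
\[
\beta^2MF\le\frac{64(1+\ln(2M^8))^2}{M^2}<1
\]
for $M\ge512$.
\end{proof}

\subsubsection{Description of the network}
Let $L$ be the power of two with $p^{10}\le L<2p^{10}$, and put
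\[
W=4ZL^F,\qquad B=|\mathcal S|\,Q\le p^{5F}.
\]
Since $F\ge2$, we have
\begin{equation}\label{eq:trees}
2BL\le4p^{5F+10}\le Z/2 .
\end{equation}

For every $(s,x)\in\mathcal S\times\Gamma$ the network has a \emph{block} with site $s$. A block consists of
\begin{itemize}
\item a complete binary tree with $L$ leaves, with edges directed toward its top node, which we call the \emph{head};
\item a directed path of $W$ further nodes leaving the head, which we call the \emph{tail}.
\end{itemize}
There is also a \emph{root} $o$, which has no in-neighbors and has its own tail of $W$ nodes.

A \emph{move} of the block $(s,x)$ is a pair $(t,t')$ such that $\phi(m(t))=s$ and $m(t)\to m(t')$ is an arc of $D$. Its \emph{target} is the block
\[
\bigl(\phi(m(t')),\;x-g(t)+g(t')\bigr).
\]
A block has at most $p^2\le L$ moves. Assign them to distinct leaves of its tree, and call the other leaves \emph{idle}.

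Every leaf receives exactly one in-edge. For a move, the edge comes from the tail of the target. For an idle leaf, it comes from the tail of the root. There are $BL\le W$ leaves in all, so different leaves can use different tail nodes. All degrees are then at most three.

The number $n_0$ of nodes built so far satisfies
\[
4BZ\le BW\le n_0\le3BW\le12\cdot2^Fp^{15F}Z .
\]
Put $T=n_0-Z$ and $n=\lceil T/\theta\rceil$. Then $T=\lfloor\theta n\rfloor$. For $M$ large in terms of $\theta$, we have $n_0\le n\le p^{16F}Z$. Add $n-n_0$ isolated nodes. The construction takes time polynomial in $Z$.

Following parents from the head of a block leads to a uniformly random leaf of its tree. We say that the block \emph{selects} this leaf. Selections in different blocks are independent. From the selected leaf, the parents lead along a tail to the head of the target, or to the root if the leaf is idle.

\subsubsection{From a transversal to a seed set}
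\begin{lemma}\label{lem:short}
Let $z_1,\dots,z_\ell$ be blocks, $1\le\ell\le2F$, such that each $z_i$ has a move with target $z_{i+1}$, where $z_{\ell+1}=z_1$. Then every transversal contains the site of some $z_i$.
\end{lemma}
\begin{proof}
Let $(t_i,t'_i)$ be the move of $z_i$. The vector coordinate returns to its initial value, so $\sum_ig(t_i)=\sum_ig(t'_i)$. By Lemma~\ref{lem:cancel}, the multisets $\{m(t_i)\}$ and $\{m(t'_i)\}$ are equal.

Consider the nonempty multiset of arcs $m(t_i)\to m(t'_i)$ of $D$. In it, every state has equal in-degree and out-degree, so it contains a directed cycle. The states of this cycle are among the $m(t_i)$, and $\phi(m(t_i))$ is the site of $z_i$. Every transversal contains one of these sites.
\end{proof}

\begin{lemma}\label{lem:complete}
$\OPT\le\kappa Q+1$.
\end{lemma}
\begin{proof}
Let $C$ be a transversal of size $\kappa$. Seed the root and the heads of all blocks with site in $C$.

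Suppose the head of a block is inactive. The sequence of blocks obtained by following selections from it never reaches the root or a seeded block. It therefore enters a cycle of unseeded blocks, and this cycle has length greater than $2F$ by Lemma~\ref{lem:short}. In particular, the first $2F$ blocks of the sequence are distinct and each selects a move. Exposing the selections one at a time shows that this has probability at most $(p^2/L)^{2F}$.

A tail is active whenever its head is, and the root's tail is always active. Count all other tree nodes as inactive. By \eqref{eq:trees}, the expected number of inactive nodes among the $n_0$ non-isolated nodes is at most
\begin{align*}
2BL+2BW(p^2/L)^{2F}
&\le Z/2+8ZBp^{4F}L^{-F}\\
&\le Z/2+8Zp^{-F}\le Z .
\end{align*}
The expected activation is thus at least $n_0-Z=T$.
\end{proof}

\subsubsection{From a seed set to a transversal}
\begin{lemma}\label{lem:sound}
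If $|A|<(1-1/M)\kappa Q$, then $\sigma(A)\le T-2Z$.
\end{lemma}
\begin{proof}
Call a block \emph{clean} if neither its tree nor its tail contains a seed. Call a site \emph{full} if fewer than $Q/M$ of its blocks are clean. A full site accounts for more than $(1-1/M)Q$ seeds, so there are fewer than $\kappa$ full sites. They do not form a transversal. Hence $D$ has a directed cycle $m_1,\dots,m_\ell$ with $\ell\le F$, none of whose sites is full.

Let $Y_i$ be the set of vectors $y$ for which the block $(\phi(m_i),y)$ is clean. Then $|Y_i|\ge Q/M$. Apply Lemma~\ref{lem:spread} to each pair $(m_i,Y_i)$. Fewer than $Q$ vectors are excluded in total, so there are one vector $x$ and elements $t_i\in I_{m_i}$ such that all the blocks
\[
z_i=\bigl(\phi(m_i),\;x+g(t_i)\bigr),\qquad i=1,\dots,\ell,
\]
are clean. They are distinct, because the $t_i$ are distinct and $g$ is injective on nonzero elements by Lemma~\ref{lem:cancel}.

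With indices taken cyclically, $(t_i,t_{i+1})$ is a move of $z_i$ with target $z_{i+1}$. All $\ell$ blocks select these moves with probability $L^{-\ell}\ge L^{-F}$. In that event, the sequence of parents from any tail node of $z_1$ stays in clean blocks forever, and all $W$ of these nodes are inactive.

So at least $WL^{-F}=4Z$ non-isolated nodes are inactive in expectation. At most $|A|\le B\le Z$ isolated nodes are active. Hence $\sigma(A)\le n_0-3Z=T-2Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sim}]
The size and degree bounds were checked with the construction. Lemmas~\ref{lem:complete} and~\ref{lem:sound} give statements 1 and 2.

For statement 3, suppose $\sigma(A)<T$. Adding the root and all $B$ heads to $A$ activates all $n_0=T+Z$ non-isolated nodes. By submodularity, one of these $B+1$ nodes has marginal gain at least $Z/(B+1)$, which is at least $1$ by \eqref{eq:trees}.
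\end{proof}

\section{Related work}\label{sect:rw}
Goyal et al.\ \cite{Goyal2013} gave the bicriteria analysis of greedy seed minimization. Kuhnle et al.\ \cite{Kuhnle2017} introduced CEA and the comparison with generalized reachability from which this work starts. Zhang et al.\ \cite{Zhang2014} studied the version in which the threshold must be reached with a prescribed probability.

For influence maximization under LT, Kempe et al.\ \cite{Kempe2003} proved NP-hardness. Schoenebeck and Tao \cite{ST2020} proved APX-hardness on undirected graphs, and Liu and Tao \cite{LiuTao2026} proved it on acyclic graphs. Schoenebeck, Tao and Yu \cite{STY2020} studied the limits of the greedy algorithm itself. Demaine et al.\ \cite{Demaine2014} embedded maximum coverage using triggering sets of size two, whereas LT allows only size one. Chen \cite{Chen2009} proved much stronger hardness for target set selection with fixed thresholds, a different model in which activation is not submodular.

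The hardness of directed feedback vertex set is due to Guruswami et al.\ \cite{GHMRC2011}, with a second proof by Svensson \cite{Svensson2013}. Both assume the Unique Games Conjecture, a proof of which was recently announced \cite{OpenAI2026}. They exclude every constant ratio, without an explicit rate of growth.

Our construction borrows several ideas. Guruswami and Lee \cite{GL2017} reduce hypergraph vertex cover to hitting cycles of constant length. They replace vertices by clouds and edges by cycles, and use random sparsification to remove unintended short cycles. Chuzhoy and Khanna \cite{CK2009} use vector labels to control unintended paths in directed cut problems. Sets with distinct sums are classical \cite{BC1962}, as are the use of Weil's bound for pseudorandomness and the amplification of gaps by composition. What we add is a check of all the guessed states by a single return of the parent sequence. It costs $O(\log M)$ bits per visit, even when the route system has $M^{\Omega(F)}$ cycles. This keeps $\ln n$ almost linear in the gap.

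\section{Conclusion}
Unless NP has quasi-polynomial time algorithms, the best polynomial-time ratio for TAP on directed LT networks with $T=\lfloor\theta n\rfloor$ lies between $(\ln n)^{1-\varepsilon}$, for every $\varepsilon>0$, and $\ln n+O(1)$. Independent choices of a single in-neighbor are thus nearly as hard to seed as arbitrary correlated choices.

Our bound does not reach $\Omega(\log n)$, and it does not cover a constant shortfall $\alpha$. The proof also depends on directed cycles. It leaves open whether acyclic or undirected LT networks admit substantially smaller ratios.

\end{document}
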